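# Structural Controllability of Switched Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies structural controllability of switched control-affine networks whose couplings are arbitrary smooth functions of prescribed variables. A coupling may be shared by several modes, and external inputs may be absent. First, we show that the dilation condition of the linear theory survives only on an explicit set of *inert* vertices, and we obtain a formula for the generic orbit dimension. Second, we characterize the graphs for which almost every realization satisfies the Lie rank condition at every state. Third, we prove that a globally controllable realization on the torus exists if and only if there is no inert dilation. On $\mathbb R^n$, with additive inputs, a stricter form of this condition is necessary and sufficient for some realization to be controllable on an open dense set. That set can be taken to be all of $\mathbb R^n$ provided that no source component is an input-free cycle of a special kind. Finally, polynomial-time tests and examples are given.

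## 1. Introduction

A switched system evolves under one of several vector fields at a time, and the choice among them can itself serve as a control. Power converters and networks with intermittent links are typical examples. In such systems one usually knows which variables interact in each mode. Much less is known about the interaction laws, and they are rarely linear.

For linear modes the theory is well developed. Sun, Ge and Lee (2002) gave a rank test for controllability. Liu, Lin and Chen (2013) extended the structural approach of Lin (1974) to switched systems. Their criterion requires that every vertex of a colored union graph be accessible from an input and that the graph have no $S$-dilation; see Zhang, Xia and Li (2023) for a corrected sufficiency proof. They left two questions open: what happens when modes share parameters, and what is the graphic criterion for switched nonlinear systems?

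Earlier nonlinear structural results mainly concern a single mode. Angulo, Aparicio and Moog (2020) showed that paths from the inputs characterize structural accessibility at generic states, when the inputs may enter nonlinearly. Related work treats balance equations (Kawano and Cao, 2019), polynomial oscillator networks (Cuneo and Eckmann, 2014), polynomial dynamics on hypergraphs (Pickard, Mao and Chen, 2026), and generic observability (Joly, 2012). Without a graph constraint, Lobry (1972, 1974) proved that a generic pair of vector fields satisfies the Lie rank condition everywhere, and that this condition gives controllability of conservative systems on compact manifolds.

A rank condition at generic states does not decide whether one state can be steered to another. It allows both exceptional invariant submanifolds and one-way drift. We address these two obstacles, with couplings that may be shared among modes. The contribution is threefold.

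1. A graph formula gives the generic orbit dimension (Theorem 5).
2. A necessary and sufficient graph condition determines when almost every realization has full Lie rank at *every* state (Theorem 8).
3. The existence of a *globally* controllable realization is characterized on the torus for every pattern (Theorem 11). On $\mathbb R^n$, with additive inputs, controllability on an open dense set is characterized for every pattern. Controllability on the whole space is characterized apart from one explicit family of input-free cycles (Theorem 13).

To our knowledge, the second and third results are new even for one mode. One consequence is that a single switched link can suffice to control a strongly connected network of any size, with no external input.

Section 2 introduces the graphs and the system. Section 3 proves the criteria, discusses their complexity and gives examples. Section 4 concludes.

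## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory Preliminaries

Let $\mathcal V=\{1,\dots,n\}$ be the state vertices and $M=\{1,\dots,m\}$ the modes. Let $r\ge0$ be the number of inputs.

**Definition 1** (*Pattern*). A pattern $\mathcal G$ is a finite set of *couplings*. A coupling $e$ has a head $h(e)\in\mathcal V$, a possibly empty tail $T(e)\subseteq\mathcal V$, a nonempty color set $\kappa(e)\subseteq M$, and a channel $\iota(e)\in\{0,\dots,r\}$. Couplings in channel $0$ are *drift couplings*. The inputs are *additive* if all other couplings have empty tails.

We draw an edge $k\to h(e)$ for each $k\in T(e)$. Paths, loops and strong components refer to this digraph.

The *gain* $\gamma_e$ is the indicator vector of $\kappa(e)\times\{\iota(e)\}$ in $W=\mathbb R^{M\times\{0,\dots,r\}}$. Two gains are proportional only if they are equal. Put
$$\Gamma_j=\operatorname{span}\{\gamma_e:h(e)=j\},\qquad \Gamma(S)=\sum_{j\in S}\Gamma_j .$$

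**Definition 2** (*Inert vertex*). A vertex $j$ is *mixing* if there are couplings $e,e'$ with $h(e)=j$, $h(e')\in T(e)$ and $\gamma_{e'}\ne\gamma_e$. Let $Y$ be the set of vertices reachable from a mixing vertex, including the mixing vertices themselves. The vertices of $Z=\mathcal V\setminus Y$ are *inert*.

Thus
$$h(e)\in Z,\ k\in T(e)\quad\Longrightarrow\quad k\in Z\ \text{ and }\ \Gamma_k\subseteq\mathbb R\gamma_e. \tag{1}$$

**Definition 3** (*Inert dilation and clock set*). A set $S\subseteq Z$ is an *inert dilation* if $\dim\Gamma(S)<|S|$. It is a *clock set* if $\dim\Gamma(S)=|S|$ and it contains the head of a drift coupling. The *defect* is
$$\delta=\max_{S\subseteq Z}\big(|S|-\dim\Gamma(S)\big)\ge0 .$$

There is no inert dilation exactly when $\delta=0$. In that case every $\Gamma_j$ is nonzero, since a vertex that heads no coupling is inert.

**Definition 4** (*Source components*). A *source component* is a strong component that no edge enters from outside. It is *plain* if $\dim\Gamma_j=1$ for all its vertices. A plain source component is *balanced* if it is covered by vertex-disjoint cycles, loops allowed. A plain source component is a *ring* if it has at least two vertices and its non-loop edges form a single cycle.

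Every ring is balanced. We use the following form of Rado's theorem.

**Lemma 1** (Rado, 1942). The largest rank of a family $(a_j)_{j\in Z}$ with $a_j\in\Gamma_j$ is $|Z|-\delta$, and a generic choice attains it. The corresponding formula holds for any finite family of subspaces.

### 2.2 Switched Nonlinear System, Controllability and Structural Controllability

The state space is $\mathbb R^n$ or $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. A *realization* $\varphi$ assigns to each coupling a smooth real function $\varphi_e$ of the variables $x_{T(e)}$. When $T(e)$ is empty, $\varphi_e$ is a number; these numbers are the *constants* of $\varphi$. The system is
$$\dot x_j=\sum_{e:\ h(e)=j,\ \sigma(t)\in\kappa(e)}u_{\iota(e)}(t)\,\varphi_e(x_{T(e)}),\qquad u_0\equiv1. \tag{2}$$
The controls $\sigma(t)\in M$ and $u(t)\in[-1,1]^r$ are piecewise constant. A coupling with several colors is the same function in all those modes. With additive inputs, (2) has the form $\dot x=f_\sigma(x)+B_\sigma u$.

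**Definition 5.** A realization is *controllable* if every state can be steered to every other state. It is *almost controllable* if this holds for all pairs of states in some open dense set. A pattern is *structurally controllable* on a given state space if it has a controllable realization there.

For nonlinear systems, existence and genericity must be distinguished. For example, the pattern of $\dot x=\varphi(x)+bu$ is structurally controllable, but all realizations near $\dot x=-2\sin x+u$ have a trapping interval. We express genericity through prevalence (Hunt, Sauer and Yorke, 1992).

**Definition 6.** Let $\mathcal P_N$ be the space of realizations by polynomials on $\mathbb R^n$, or trigonometric polynomials on $\mathbb T^n$, of degree at most $N$ in each variable. A property holds for *almost every realization* if, for all sufficiently large $N$ and every smooth realization $\varphi$, it holds for $\varphi+p$ for Lebesgue-almost every $p\in\mathcal P_N$. The threshold for $N$ depends only on the pattern.

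Taking $\varphi=0$ gives genericity in finitely many free coefficients, as in the linear theory.

Define $P_j(x)\in\Gamma_j$ and vector fields $F_w$, $w\in W$, by
$$P_j(x)=\sum_{h(e)=j}\varphi_e(x_{T(e)})\gamma_e,\qquad (F_w)_j=\langle P_j,w\rangle .$$
In mode $i$ with input $u$, system (2) follows $F_w$, where $w_{i,k}=u_k$ for $0\le k\le r$ and all other entries of $w$ vanish. The vectors obtained from $u\in\{-1,1\}^r$ generate the convex cone
$$\mathcal K=\{w:\ w_{i,0}\ge0,\ |w_{i,k}|\le w_{i,0}\text{ for all }i,k\},$$
which has nonempty interior.

The *Lie rank* at $x$ is the dimension of the span at $x$ of the fields $F_w$ and their iterated brackets. The *orbit* of $x$ consists of the points obtained from $x$ by following these fields for positive or negative times. It contains every state reachable from $x$.

**Definition 7.** A state $x$ is a *rest point* if there is a source component $C$ with $P_j(x)=0$ for all $j\in C$.

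From such a state, $x_C$ can never move, and the Lie rank is less than $n$.

We recall the classical facts that will be needed; see Agrachev and Sachkov (2004, Chapters 5 and 8).

**Lemma 2.** Consider a family of smooth vector fields on a connected manifold.

a) (Nagano, Sussmann) Each orbit is a connected immersed submanifold. Its tangent spaces are spanned by the images of the fields under compositions of their flows. For analytic fields, the dimension of an orbit equals the Lie rank at each of its points.

b) (Chow, Rashevskii, Krener) If the Lie rank is full everywhere, there is only one orbit, and the set of points that can be steered to any given point has nonempty interior.

c) (Lobry) If, in addition, each field is complete and preserves a finite measure with smooth positive density, then the family is controllable.

The measure in c) may depend on the field, since it is used only for Poincaré recurrence.

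## 3. Structural Controllability of Switched Nonlinear Systems

### 3.1 Criteria for the Lie Rank Condition

With $[F_v,F_w]=DF_wF_v-DF_vF_w$, direct differentiation gives
$$[F_v,F_w]_j=\sum_{h(e)=j}\ \sum_{k\in T(e)}\partial_k\varphi_e\,\Big\langle \langle P_k,v\rangle\gamma_e-\langle\gamma_e,v\rangle P_k,\ w\Big\rangle. \tag{3}$$

**Lemma 3.** For every realization, all orbits have dimension at most $n-\delta$. In particular, the Lie rank is at most $n-\delta$, and no realization is almost controllable when $\delta>0$.

*Proof.* By (1), the fields $F_w$ project to fields in the coordinates $x_Z$. By (1) and (3), the projected fields commute, so their flows preserve each of them. By Lemma 2a, the tangent space of an orbit at $x$ therefore projects into
$$\{(\langle P_j(x),w\rangle)_{j\in Z}:w\in W\}.$$
This space has dimension at most $|Z|-\delta$ by Lemma 1, and the kernel of the projection has dimension $|Y|$. Finally, brackets are tangent to orbits, and an orbit of dimension less than $n$ has measure zero. ∎

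To attain the bound, we design a trajectory along which the linearized system has at most one active edge at a time.

**Lemma 4.** Some polynomial realization has Lie rank $n-\delta$ at $0$.

*Proof.* For each $j\in Y$, choose a coupling $e_j$ with head $j$ and a *parent* $k_j\in T(e_j)$. If $j$ is mixing, choose them so that $\Gamma_{k_j}\not\subseteq\mathbb R\gamma_{e_j}$. Otherwise choose $k_j\in Y$ at a smaller distance from the mixing vertices than $j$.

Choose generic numbers $c_e$ and put $a_j=\sum_{h(e)=j}c_e\gamma_e$. Then $(a_j)_{j\in Z}$ has rank $|Z|-\delta$. Also $a_k\neq0$ whenever $\Gamma_k\ne0$, and $a_{k_j}\notin\mathbb R\gamma_{e_j}$ for every mixing $j$. Choose $v\in W$ orthogonal to no gain and to no nonzero $a_k$.

Order $Y$ as $j_1,j_2,\dots$ by nondecreasing distance from the mixing vertices. The *chain* of $j_l$ lists $j_l$, its parent, the parent of that vertex, and so on, ending at the first mixing vertex. Concatenate the chains in this order, and assign consecutive unit time intervals, starting at $0$, to the entries.

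For $j\in Y$, choose a smooth function $\theta_j$ on $\mathbb R$ whose derivative is positive inside the intervals assigned to $j$ and zero elsewhere. Set
$$\bar P_j(t)=\begin{cases}a_j+\theta_j(t)\gamma_{e_j},&j\in Y,\\ a_j,&j\in Z,\end{cases}\qquad x_j(t)=\int_0^t\langle\bar P_j(\tau),v\rangle\,d\tau .$$
Take the $\theta_j$ uniformly small. Then $t\mapsto x_k(t)$ is a diffeomorphism of $\mathbb R$ for every parent $k$, and $\bar P_{k_j}(t)\notin\mathbb R\gamma_{e_j}$ for every mixing $j$. Define
$$\psi_j=\theta_j\circ x_{k_j}^{-1},\qquad \varphi_{e_j}=c_{e_j}+\psi_j(x_{k_j}),$$
and let $\varphi_e=c_e$ for the other couplings. Then $x(t)=\Phi_t(0)$, where $\Phi$ is the flow of $F_v$.

We claim that the vectors
$$D\Phi_t(0)^{-1}F_w(x(t)),\qquad t\ge0,\ w\in W, \tag{4}$$
span a space of dimension at least $n-\delta$. Let a covector $\eta(0)$ annihilate them, and put $\eta(t)=\eta(0)D\Phi_t(0)^{-1}$. Along the trajectory, $\dot\eta=-\eta DF_v$ and $\eta F_w=0$. Differentiating the second identity gives $\eta[F_v,F_w]=0$.

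Inside an interval assigned to $j$, the matrix $DF_v$ has exactly one nonzero entry. It lies in position $(j,k_j)$ and has constant sign. There are two cases.

- If $j$ is not mixing, then $k_j\neq j$. Over the interval, $\eta_{k_j}$ changes by a nonzero multiple of $\eta_j$, and the other components stay fixed.
- If $j$ is mixing, then (3) and $\bar P_{k_j}\notin\mathbb R\gamma_{e_j}$ force $\eta_j=0$ throughout the interval. Hence $\eta$ is constant there.

Suppose that, when the chain of $j_l$ begins, $\eta=\eta(0)$ and its components at $j_1,\dots,j_{l-1}$ vanish. All later entries of this chain are among these vertices. So, when its last interval begins, the component at its mixing vertex is a nonzero multiple of $\eta_{j_l}(0)$. The second case gives $\eta_{j_l}(0)=0$, and $\eta$ is then constant throughout the chain.

By induction, $\eta(0)$ is supported on $Z$. It also satisfies $\sum_{j\in Z}\eta_j(0)a_j=0$. Such covectors form a space of dimension $\delta$, which proves the claim.

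Select $n-\delta$ independent vectors in (4). They stay independent under a sufficiently good $C^1$ approximation of the $\varphi_e$ by polynomials on a large box. Lemmas 2a and 3 finish the proof. ∎

**Theorem 5.** For almost every realization, the Lie rank and the orbit dimension equal $n-\delta$ at almost every state.

*Proof.* By Lemma 4, some minor of order $n-\delta$ of a matrix of iterated brackets is a nonzero polynomial in finitely many Taylor coefficients of the couplings. For large $N$, elements of $\mathcal P_N$ can prescribe these coefficients arbitrarily at any given state. So, at each state, the minor is nonzero for $\varphi+p$ for almost every $p$. Apply Fubini's theorem and Lemma 3. ∎

We next remove the exceptional states. Suppose $\delta=0$, and fix a determinant $\Delta$ of $n$ iterated brackets at $0$ that is nonzero for the realization in Lemma 4. Regard $\Delta$ as a polynomial in the Taylor coefficients. A choice of constants is *regular* if $\Delta$ remains a nonzero polynomial after they are substituted. The nonregular choices form a proper algebraic set.

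The next lemma is the key step. It shows that, away from rest points, no finite Taylor expansion forces a loss of rank.

**Lemma 6.** Let $\delta=0$. Let $q$ be a polynomial realization with regular constants for which $0$ is not a rest point. For every $N$, some polynomial realization agrees with $q$ to order $N$ at $0$ and has Lie rank $n$ there.

*Proof.* For the realization $q$, choose $v$ orthogonal to no gain and to no nonzero $P_j(0)$. Put $b_j=\langle P_j(0),v\rangle$. Every source component contains a vertex with $b_j\ne0$. Hence every vertex is reachable from such a vertex.

By regularity, there is a polynomial realization $\psi$ with the same constants as $q$, with $\Delta\neq0$, and with the numbers
$$\beta_e=\langle\gamma_e,v\rangle\big(\psi_e(0)-q_e(0)\big),\qquad T(e)\ne\emptyset,$$
positive and of sum less than every nonzero $|b_j|$. Indeed, the last requirements define a nonempty open set of Taylor coefficients.

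Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $(-1,1)$. Put $\chi_e(z)=\prod_{k\in T(e)}\chi(z_k)$ and
$$\varphi^\varepsilon_e(x)=\chi_e(x/\varepsilon)\,q_e(x)+\big(1-\chi_e(x/\varepsilon)\big)\psi_e(x).$$
This realization equals $q$ near $0$. It equals $\psi$ wherever $|x_k|>\varepsilon$ for all $k$.

Rescale its equation $\dot x=F_v(x)$ by $x=\varepsilon z$ and $t=\varepsilon\tau$. The rescaled equation depends smoothly on $\varepsilon$, and at $\varepsilon=0$ it becomes
$$\frac{dz_j}{d\tau}=b_j+\sum_{h(e)=j,\ T(e)\ne\emptyset}\beta_e\big(1-\chi_e(z)\big).$$
Consider the solution starting at $0$. If $b_j\ne0$, the right side has constant sign and is bounded away from zero, so $|z_j|\to\infty$. If $b_j=0$, the right side is nonnegative. It is at least $\beta_e$ once a coordinate in the tail of a coupling $e$ with head $j$ has left $[-1,1]$ for good. Induction along paths gives $|z_j|\to\infty$ for every $j$.

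Fix $\tau$ with all $|z_j(\tau)|>2$. For small $\varepsilon$, the trajectory of $\varphi^\varepsilon$ from $0$ then reaches a point $x^1=O(\varepsilon)$ with all $|x^1_j|>\varepsilon$. Near $x^1$ the realization is $\psi$. So the brackets defining $\Delta$ are independent at $x^1$ when $\varepsilon$ is small.

Fix such an $\varepsilon$. On a box around this trajectory, approximate $\varphi^\varepsilon$ by polynomials in $C^k$, where $k$ exceeds both $N$ and the orders of the derivatives in $\Delta$. Add a small polynomial to restore agreement with $q$ to order $N$ at $0$. If the approximation is good enough, the new trajectory still reaches a point of Lie rank $n$. By Lemma 2a, the Lie rank at $0$ is $n$ as well. ∎

We now apply a standard infinite-codimension argument from singularity theory (Tougeron, 1972). The extra parameter $s$ will be needed on $\mathbb R^n$.

**Lemma 7.** Let $\delta=0$. The following holds for every $N$ above a threshold depending only on $\mathcal G$. Let $\varphi^s$, $s\in\mathbb R^d$, $d\le n$, be a smooth family of realizations whose constants do not depend on $s$. Then, for almost every $p\in\mathcal P_N$ and simultaneously for all $s$, the realization $\varphi^s+p$ has Lie rank $n$ outside its rest points.

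*Proof.* Let $J_k$ be the space of Taylor polynomials of order $k$ of realizations at $0$. Let $\Sigma_k\subseteq J_k$ be the set where the brackets of length at most $k+1$ fail to span $\mathbb R^n$. Let $R_k$ be the set where $0$ is a rest point or the constants are not regular. Both sets are algebraic. Write $\Sigma_k^*$ for the Zariski closure of $\Sigma_k\setminus R_k$.

Each irreducible component $A$ of $\Sigma_k^*$ contains a point outside $R_k$. By Lemma 6, this point has an extension outside $\Sigma_{k'}$ for all large $k'$. Let $\pi:J_{k'}\to J_k$ be truncation. The set $\pi^{-1}(A)$ is the product of $A$ and a vector space, so it is irreducible. Its proper algebraic subset $\pi^{-1}(A)\cap\Sigma_{k'}$ therefore has smaller dimension.

There are finitely many components $A$, and these subsets cover $\Sigma_{k'}^*$. Thus the codimension strictly increases from $k$ to some $k'$, unless $\Sigma_k^*$ is already empty. We can therefore fix $k$ such that $\Sigma^*_k$ is a finite union of submanifolds of codimension greater than $2n$.

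For $N\ge k$, send $(x,s,p)$ to the Taylor polynomial of $\varphi^s+p$ at $x$, translated to the origin. This map into $J_k$ is a submersion, already in the variable $p$. The preimage of $\Sigma_k^*$ has dimension less than $\dim\mathcal P_N$, so its projection to $\mathcal P_N$ has measure zero. The $p$ that give nonregular constants also form a null set. Every remaining $p$ has the required property. ∎

**Theorem 8.** On either state space:

a) If $\mathcal G$ has no inert dilation, then almost every realization has Lie rank $n$ exactly at the states that are not rest points.

b) Almost every realization has Lie rank $n$ at every state if and only if $\mathcal G$ has no inert dilation and no balanced source component.

*Proof.* Part a) follows from Lemma 7 with $d=0$. We prove b).

*Necessity:* Lemma 3 excludes inert dilations. Suppose $C$ is balanced. For $j\in C$, the vector $P_j$ is a scalar function $g_j(x_C)$ times a fixed gain. Choose a cycle cover of $C$, and realize $g_j$ as the sine of the coordinate preceding $j$ in that cover. The map $(g_j)_{j\in C}$ has a nondegenerate zero at $0$. Hence all $C^1$-nearby realizations have rest points.

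*Sufficiency:* Let $C$ be a source component, and write $I(S)$ for the set of in-neighbors of $S$. Some $S\subseteq C$ satisfies
$$|I(S)|<\sum_{j\in S}\dim\Gamma_j .$$
If $C$ is not plain, take $S=C$. If $C$ is plain, it has no cycle cover, and Hall's theorem supplies $S$.

For $\varphi+p$, the map $(x_{I(S)},p)\mapsto(P_j)_{j\in S}\in\prod_{j\in S}\Gamma_j$ is a submersion. Its zero set has dimension less than $\dim\mathcal P_N$. So almost every $p$ gives no rest point associated with $C$. Now apply a). ∎

A dilation within a source component is therefore helpful: it generically prevents that component from coming to rest.

### 3.2 Criteria for Global Controllability

We first pass from the rank condition to controllability. Part b) below is in the spirit of Burago, Ivanov and Novikov (2018), who treated incompressible flows with small mean drift and controls in all directions.

**Lemma 9.** Consider a realization on $\mathbb T^n$ and a basis $w_1,\dots,w_D$ of $W$ contained in $\mathcal K$. Suppose each $F_{w_a}$ preserves a probability measure $\mu_a$ with smooth positive density. Let $\Omega$ be an open set of full measure, invariant under all $F_w$, on which the Lie rank is $n$. Suppose its preimage $\tilde\Omega\subseteq\mathbb R^n$ is connected.

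a) System (2) can be steered between any two points of $\Omega$.

b) If $\sum_a\lambda_a\int F_{w_a}\,d\mu_a=0$ for some positive numbers $\lambda_a$, then its periodic lift can be steered between any two points of $\tilde\Omega$.

*Proof.* It suffices to prove both statements for the family $\{F_{w_a}\}$. Indeed, each of these fields is a nonnegative combination of fields of (2), so its flow can be approximated by fast switching. The reachable sets of (2) are then dense, and Lemma 2b shows that they contain every target in $\Omega$, respectively $\tilde\Omega$.

Part a) is now Lemma 2c. For b), fix $x^0\in\tilde\Omega$ and let
$$\Lambda=\{k\in\mathbb Z^n:\ x^0+2\pi k\text{ is reachable from }x^0\}.$$
This set contains $0$ and is closed under addition.

Suppose a nonzero linear form $\ell$ is nonnegative on $\Lambda$. On $\tilde\Omega$ define
$$\Theta(x)=\sup\{\ell(k):\ k\in\mathbb Z^n,\ x\text{ is reachable from }x^0+2\pi k\}.$$
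By a), the set on the right is nonempty, and $x$ can be steered to some $x^0+2\pi k'$. Then $k'-k\in\Lambda$ for every $k$ occurring in the supremum, so $\Theta(x)\le\ell(k')$.

The function $\Theta$ is measurable, because reachable sets are countable unions of compact sets. It is nondecreasing along trajectories, and
$$\Theta(x+2\pi k)=\Theta(x)+\ell(k). \tag{5}$$
Hence $U=\Theta-\ell/2\pi$ is periodic.

Let $\Phi$ be the flow of $F_{w_a}$ at a time $t>0$. The function $U\circ\Phi-U$ is bounded below, and its $\mu_a$-integral is zero. To see this, truncate $U$ to $[-b,b]$. For the truncated function, the positive and negative parts of the difference have equal integrals by invariance. As $b\to\infty$, they increase to the corresponding parts of $U\circ\Phi-U$. Consequently,
$$0\le\int_{\mathbb T^n}(\Theta\circ\Phi-\Theta)\,d\mu_a=\frac t{2\pi}\,\ell\Big(\int F_{w_a}\,d\mu_a\Big).$$
The sum of the right sides with weights $\lambda_a$ is zero. Thus $\Theta\circ\Phi=\Theta$ almost everywhere, for each $a$ and $t$.

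Every $F_{w_a}$ therefore annihilates $\arctan\Theta$ in the sense of distributions, and so does every iterated bracket. Full Lie rank and connectedness make $\Theta$ constant almost everywhere. This contradicts (5).

It follows that $\Lambda$ generates $\mathbb R^n$ as a convex cone. For $k\in\Lambda$, the vector $-k$ is then a nonnegative rational combination of elements of $\Lambda$. So $-bk\in\Lambda$ for some integer $b\ge1$, and $-k=-bk+(b-1)k\in\Lambda$.

If $y$ is reachable from $x^0$, then by a) it can be steered to some $x^0+2\pi k$. Here $k\in\Lambda$, so $-k\in\Lambda$, and we can continue to $x^0$. Since $x^0$ was arbitrary, reachability is symmetric. Reachable sets are thus orbits, and Lemma 2b applies. ∎

Loops can destroy invariant measures, but they cannot all be discarded, since a loop may be what makes a vertex mixing. Let $Q$ be the set of vertices $j$ that have a loop and satisfy $\dim\Gamma_j\ge2$. The *reduced pattern* $\mathcal G'$ replaces $T(e)$ by $T(e)\cap\{h(e)\}$ if $h(e)\in Q$, and by $T(e)\setminus\{h(e)\}$ otherwise. Every realization of $\mathcal G'$ is also one of $\mathcal G$.

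**Lemma 10.** a) The patterns $\mathcal G$ and $\mathcal G'$ have the same inert vertices. Every plain source component of $\mathcal G'$ is a source component of $\mathcal G$ with the same non-loop edges.

b) For a realization of $\mathcal G'$ on $\mathbb T^n$, suppose $(F_w)_j$ has no zeros for each $j\in Q$. Then $F_w$ preserves the density $\rho=\prod_{j\in Q}|(F_w)_j|^{-1}$.

*Proof.* A vertex of $Q$ is mixing in both patterns through its loop. A loop at any other vertex cannot make it mixing. So the mixing vertices coincide. A shortest path from them uses no loop and never enters $Q$, so it survives in $\mathcal G'$. A plain component avoids $Q$, and all non-loop edges into its vertices are retained. This proves a).

For b), the product $\rho\,(F_w)_j$ is independent of $x_j$ for every $j$. Hence $\operatorname{div}(\rho F_w)=0$. ∎

**Theorem 11.** a) A pattern is structurally controllable on $\mathbb T^n$ if and only if it has no inert dilation.

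b) For a pattern without loops, almost every realization is controllable on $\mathbb T^n$ if and only if there is no inert dilation and no balanced source component.

*Proof.* Necessity in a) is Lemma 3. For sufficiency, take a realization of $\mathcal G'$ by constant functions with all $P_j\ne0$. Choose a basis $w_a\in\mathcal K$ with $\langle P_j,w_a\rangle\ne0$ for all $j,a$. These inequalities persist at every state under small perturbations, and they exclude rest points. By Theorem 8a, some such perturbation has Lie rank $n$ everywhere. Lemmas 10b and 9a give controllability.

In b), every $F_w$ is divergence-free, so sufficiency follows from Theorem 8b and Lemma 9a. Necessity follows from Lemma 3 and the persistent rest points constructed in the proof of Theorem 8. ∎

On $\mathbb R^n$ we must also cancel the mean drift. The next lemma does this on the inert vertices.

**Lemma 12.** Suppose there is no inert dilation and no clock set. Then there are linearly independent vectors $a_j\in\Gamma_j$, $j\in Z$, and a vector $w^*\in\operatorname{int}\mathcal K$ orthogonal to all of them.

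*Proof.* Choose generic $a_j\in\Gamma_j$, which are independent by Lemma 1. Let $A$ be their span, and put $J=\{j\in Z:\Gamma_j\subseteq A\}$.

If $j\in Z$ heads a drift coupling, every $S\subseteq Z$ containing $j$ satisfies $\dim\Gamma(S)\ge|S|+1$. Lemma 1, applied with a second copy of $\Gamma_j$, shows that $j\notin J$. Therefore $H=\Gamma(J)^\perp$ contains the vector whose channel-$0$ entries are $1$ and whose other entries vanish. In particular, $H$ meets $\operatorname{int}\mathcal K$.

By the definition of $J$, we can choose $w^1\in A^\perp\subseteq H$ and $b_j\in\Gamma_j$ with $\langle b_j,w^1\rangle\neq0$ for all $j\in Z\setminus J$. For $w\in H$ set
$$a_j(w)=\begin{cases}a_j,&j\in J,\\ \langle b_j,w\rangle a_j-\langle a_j,w\rangle b_j,&j\in Z\setminus J.\end{cases}$$
Each $a_j(w)$ lies in $\Gamma_j$, is orthogonal to $w$, and depends polynomially on $w$. These vectors are independent at $w^1$, hence on a dense subset of $H$. Choose $w^*$ in that subset and in $\operatorname{int}\mathcal K$, and use the vectors $a_j(w^*)$. ∎

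**Theorem 13.** Let the inputs be additive.

a) The pattern has an almost controllable realization on $\mathbb R^n$ if and only if it has no inert dilation and no clock set.

b) If these conditions hold and there is no ring, the pattern is structurally controllable on $\mathbb R^n$.

c) If some ring has a vertex without a loop, the pattern is not structurally controllable on $\mathbb R^n$.

In particular, if no ring has loops at all its vertices, structural controllability on $\mathbb R^n$ is equivalent to the absence of inert dilations, clock sets and rings. The realizations in a) and b) can be chosen to be trigonometric polynomials.

*Proof.* We begin with an observation for $\delta=0$. Suppose $h(e)\in Z$ and $k\in T(e)$. Since the inputs are additive, $e$ is a drift coupling. By (1), $\Gamma_k=\mathbb R\gamma_e$, so $\{k\}$ is a clock set. An in-neighbor $k'\ne k$ of $k$ would make $\{k,k'\}$ an inert dilation. Hence, along trajectories of (2),
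$$\dot x_k=\langle\gamma_e,w\rangle g(x_k),\qquad\langle\gamma_e,w\rangle\in\{0,1\}, \tag{6}$$
for a smooth function $g$.

*Necessity in a):* Lemma 3 gives $\delta=0$. In an almost controllable realization, every continuous function that is nondecreasing along all trajectories is constant. This excludes (6): use $\int_0^{x_k}g$ if $g\not\equiv0$, and use $x_k$ otherwise. So all couplings with heads in $Z$ have empty tails, and the vectors $P_j$, $j\in Z$, are constant.

Suppose $S$ is a clock set. If $(P_j)_{j\in S}$ is dependent, a nonzero linear function of $x_S$ is conserved. Otherwise these vectors span $\Gamma(S)$, so some combination of them is the gain of a drift coupling. The corresponding linear function of $x_S$ is nondecreasing. Both cases are impossible.

*Sufficiency in a) and b):* We construct a periodic realization of $\mathcal G'$. By the opening observation, all couplings with heads in $Z$ have empty tails.

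Take $w^*$ and $(a_j)_{j\in Z}$ from Lemma 12. For $j\in Y$, choose $a_j\in\Gamma_j$ orthogonal to $w^*$, with $a_j\ne0$ if $\dim\Gamma_j\ge2$ and $a_j=0$ otherwise. Start with a realization by constant functions for which $P_j=a_j$ for all $j$.

Consider a source component $C$ of $\mathcal G'$ on which all $a_j$ vanish. It is plain and lies in $Y$. It has no loops in $\mathcal G'$, and every vertex of $Y$ has an in-neighbor, so $|C|\ge2$. Modify the realization on each such $C$ as follows.

- If $C$ is not a ring of $\mathcal G$, some $k\in C$ has two distinct out-neighbors in $C$. Add $\sin x_k$ to a coupling giving one of these edges, and $\cos x_k$ to a coupling giving the other. Then $C$ produces no rest point.
- If $C$ is a ring, then for each of its edges $k\to j$ add $\sin x_k$ to one coupling giving that edge. The rest equations on $\mathbb T^C$ have finitely many solutions, all nondegenerate.

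Call the result $\varphi^0$. For every $C^1$-nearby realization, the rest points form a finite union of sets $\{x_C=\text{const}\}$ with $C$ a ring. Their complement $\Omega$ is open, invariant and of full measure. Its lift is connected, since the removed sets have codimension at least two. If there is no ring, then $\Omega=\mathbb T^n$.

Choose a basis $w_1,\dots,w_D\in\operatorname{int}\mathcal K$ in which $w^*$ has positive coordinates. Such bases form a nonempty open set, so we may also require $\langle a_j,w_a\rangle\ne0$ for all $j\in Q$ and all $a$. Near $\varphi^0$, Lemma 10b then supplies invariant probability measures $\mu_a$.

For each $j\in Y$, select a coupling $e_j$ of $\mathcal G'$ with head $j$ and nonempty tail. It is a drift coupling, so $\langle\gamma_{e_j},w^*\rangle>0$. For $s\in\mathbb R^Y$, let $\varphi^s$ be obtained from $\varphi^0$ by adding $s_j$ to $\varphi^0_{e_j}$.

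Consider $\varphi^s+p$ for small $s$ and small $p\in\mathcal P_N$ on $\mathbb T^n$, with $N$ as in Lemma 7. Its vectors $(P_j)_{j\in Z}$ are constant and linearly independent, and they do not depend on $s$. Project $w^*$ onto their orthogonal complement, and write the result as $\sum_a\lambda_a(p)w_a$. The coefficients are smooth and positive for small $p$. Define the mean drift
$$R(p,s)=\sum_a\lambda_a(p)\int F_{w_a}\,d\mu_a .$$
This function is smooth, and its components in $Z$ vanish by construction.

When $p=0$, the components of the fields indexed by $Q$ are constant, so each $\mu_a$ is normalized Lebesgue measure. The added sines and cosines have mean zero. Thus
$$R_j(0,s)=\langle\gamma_{e_j},w^*\rangle s_j,\qquad j\in Y.$$
By the implicit function theorem, every small $p$ has a small $s(p)$ with $R(p,s(p))=0$.

Choose a small $p$ outside the null set of Lemma 7. That lemma holds simultaneously for all $s$, so $\varphi^{s(p)}+p$ has Lie rank $n$ on $\Omega$. Lemma 9b gives controllability on $\tilde\Omega$, which proves both claims.

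*Proof of c):* Number the ring cyclically as $1,\dots,c$, with no loop at vertex $1$. Its equations have the form
$$\dot x_1=\alpha_1(t)g_1(x_c),\qquad \dot x_j=\alpha_j(t)g_j(x_j,x_{j-1})\quad(2\le j\le c),$$
where $\alpha_j(t)\in\{0,1\}$. Suppose the realization is controllable. Then $g_1$ has a zero, since otherwise $x_1$ is monotone. For every $j\ge2$ and $\xi\in\mathbb R$, the function $g_j(\xi,\cdot)$ also has a zero, since otherwise the hyperplane $x_j=\xi$ can be crossed in only one direction.

Choose $x_c$ with $g_1(x_c)=0$, then $x_{c-1}$ with $g_c(x_c,x_{c-1})=0$, and continue down to $x_1$. This produces a rest point, contradicting controllability. ∎

The criteria can now be compared with the linear one. A colored union graph in the sense of Liu, Lin and Chen (2013) gives a pattern with one coupling for each colored edge. A state edge becomes a drift coupling with a one-element tail. An input edge becomes a coupling with empty tail in that input's channel. An $S$-dilation is a set of state vertices entered by fewer pairs (in-neighbor, color) than it has elements.

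**Corollary 14.** Suppose every state vertex of a colored union graph is accessible from an input. The following statements about its pattern are equivalent:

a) there is no $S$-dilation among the vertices whose in-neighbors are all inputs;

b) almost every realization has Lie rank $n$ at every state;

c) the pattern is structurally controllable on $\mathbb R^n$.

*Proof.* On any walk from an input, the second state vertex is mixing. Hence $Z$ consists exactly of the vertices with no state in-neighbor. There is no clock set, and inert dilations are precisely the $S$-dilations within $Z$. Every source component receives an input edge. If it is covered by cycles, the head of this edge also receives a drift coupling, so the component is not plain. Thus no source component is balanced. Apply Theorems 8 and 13. ∎

**Corollary 15.** Let $r=0$ and $n\ge2$, and let the pattern be strongly connected. It is structurally controllable on $\mathbb T^n$ if and only if two couplings have different color sets. If two such couplings have the same head, it is also structurally controllable on $\mathbb R^n$, and almost every realization has full Lie rank everywhere.

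*Proof.* If no vertex is mixing, (1) and strong connectivity force all gains to be equal. So different color sets give $Z=\emptyset$, whereas equal color sets make $\mathcal V$ an inert dilation. Under the last hypothesis, the unique source component is not plain. Apply Theorems 8, 11 and 13. ∎

### 3.3 Computation Complexity of the Criteria

The mixing vertices are found by comparing gains, and a graph search then gives $Z$. By Rado's theorem, $|Z|-\delta$ is the largest number of couplings with distinct heads in $Z$ and linearly independent gains. This is a matroid intersection problem and can be solved in polynomial time (Schrijver, 2003, Chapter 41). If every coupling has one color, it is a bipartite matching between $Z$ and the pairs (color, channel).

When $\delta=0$, clock sets are detected by at most $n$ further tests. Each test duplicates one inert vertex that heads a drift coupling. Balanced components are recognized by a perfect matching test, and rings by inspecting degrees. All the graph conditions are therefore decidable in deterministic polynomial time.

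### 3.4 Illustrative Examples

Consider first the single-mode graph $u\to1$, $1\to2$, $1\to3$. The set $\{2,3\}$ is a dilation, so no linear realization is controllable. Both vertices are mixing, however, and Corollary 14 applies. The familiar Dubins car,
$$\dot x_1=u,\qquad\dot x_2=\cos x_1,\qquad\dot x_3=\sin x_1,$$
is a controllable realization.

Next let $\dot x_j=c_{j,\sigma}$, with independent constants and no inputs. All vertices are inert, and $\dim\Gamma(S)=m$ for every nonempty $S$. The pattern is structurally controllable on $\mathbb T^n$ exactly when $m\ge n$, and on $\mathbb R^n$ exactly when $m\ge n+1$.

The two modes $(\varphi(x_2),0)$ and $(0,\psi(x_1))$ form a ring with no inert vertex. This pattern is structurally controllable on $\mathbb T^2$. On $\mathbb R^2$ it has an almost controllable realization but no controllable one. Indeed, both functions must change sign, and their zeros give a rest point.

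Finally, consider the boost converter graph of Liu, Lin and Chen (2013), with the source voltage held constant so that the switch is the only control. Treating the load term as shared between the modes gives
$$f_1=\big(\varphi_1(x_1)+\varphi_2(x_2),\ \varphi_3(x_1)\big),\qquad f_2=\big(\varphi_1(x_1),\ c\big).$$
The two couplings into vertex $1$ have different color sets. By Corollary 15, the Lie rank condition holds at every state for almost every choice of the nonlinear characteristics and of $c$.

## 4. Conclusions and Future Work

We have given graphic criteria for the orbit dimension, the Lie rank condition and global structural controllability of switched nonlinear networks with shared couplings. Two consecutive couplings with different gains take over the role that an input plays in the linear theory. Dilations obstruct controllability only in the part of the graph that no such pair can reach. Rest points and one-way drift account for the remaining conditions.

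Some cases remain open on $\mathbb R^n$. For rings with a loop at every vertex, Theorem 13 does not decide whether the exceptional set can be removed. The theorem also assumes additive inputs. It would be useful to bound the polynomial degree required in Lemma 7. Another direction is to let one unknown function act in several state equations, as it does under conservation laws.
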